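\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\sT}{\{\Theta\}}
\renewcommand{\labelenumi}{(\alph{enumi})}

\title{Sharp covariance thresholding for the joint graphical lasso\\ without convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Danaher, Wang and Witten showed that the blocks of a joint graphical lasso estimate can be read off from the empirical covariance matrices. We remove convexity from their result. For any elementwise penalty that is nondecreasing along rays, and any number of classes, we give a condition under which every local and every global solution is block diagonal. For convex penalties it reduces to the known necessary and sufficient condition. In general it depends on the sizes of the two blocks being separated, but not on the total number of features or on any eigenvalue. It applies to the hierarchical square-root penalty, for which such screening had been considered impossible. For that penalty, and for all bridge penalties, the threshold has the best possible order for global solutions, and for large blocks of equal size it has the best possible constant for local solutions.

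\medskip\noindent
{\bf Keywords}: bridge penalty; covariance thresholding; Gaussian graphical model; hierarchical penalty; joint graphical lasso; nonconvex optimization
\end{abstract}

\section{Introduction}

Suppose that the same $p$ features are measured in $K$ related classes, and that class $k$ supplies $n_k$ Gaussian observations with empirical covariance matrix $S^{(k)}$. The conditional dependence network of a class is given by the nonzero elements of its precision matrix. The \emph{joint graphical lasso} of Danaher et al.\ (2014) estimates the $K$ precision matrices together, by adding to the negative log likelihood a convex penalty that favours sparse and similar networks.

The method scales to large $p$ because of two screening theorems. These give conditions on the numbers $n_kS^{(k)}_{ij}$, $i\in C_1$, $j\in C_2$, that are necessary and sufficient for two complementary sets of features $C_1$ and $C_2$ to be disconnected in all of the estimated networks. They cover the group penalty for every $K$ and the fused penalty for $K=2$. The fused penalty with $K>2$ has since been settled as well (see Section~\ref{related}).

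Convex penalties shrink large elements heavily, which is why nonconvex ones are often preferred. A standard example is the hierarchical penalty of Guo et al.\ (2011),
\begin{equation}\label{guo}
\lambda\sum_{i\ne j}\Big(\sum_{k=1}^K|\theta^{(k)}_{ij}|\Big)^{1/2}.
\end{equation}
Danaher et al.\ (2014, Section 5) state that its nonconvexity rules out their speed improvements. Their argument does break down. The penalty has infinite slope at zero, so local solutions computed on the blocks of \emph{any} partition form a local solution of the whole problem, whatever the data. Checking optimality conditions at a block diagonal candidate therefore says nothing about the other solutions.

In this paper we show that screening is possible nonetheless. Write $N=\sum_kn_k$, and split the features into sets $C_1,\ldots,C_R$ of sizes $p_1,\ldots,p_R$. For the penalty (\ref{guo}), our result is that if
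\begin{equation}\label{guorule}
\max_k|n_kS^{(k)}_{ij}|\le\frac{\lambda^2}{2N(p_r+p_{r'})}
\qquad\text{for all } i\in C_r,\ j\in C_{r'},\ r\neq r',
\end{equation}
then \emph{every} local solution is block diagonal. Twice this threshold suffices for global solutions. The statement about local solutions becomes false if the $2$ in (\ref{guorule}) is replaced by any smaller positive constant, and the dependence on the block sizes cannot be improved even for global solutions. The rule (\ref{guorule}) and the two theorems of Danaher et al.\ are special cases of a single theorem.

Section~\ref{setup} sets up the problem. Section~\ref{screen} states the screening theorems and explains how to find the blocks, and Section~\ref{sharp} shows that the thresholds are sharp. Earlier work is reviewed in Section~\ref{related}, and Section~\ref{disc} discusses what remains open. Proofs are in the appendices.

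\section{The joint graphical lasso with a general penalty}\label{setup}

Throughout, $K\ge1$, and each $S^{(k)}$ is positive semidefinite with positive diagonal. It may be singular. We write $\sT=(\Theta^{(1)},\ldots,\Theta^{(K)})$ for a collection of positive definite $p\times p$ matrices, and define three vectors in $\mathbb R^K$ for each pair of features:
\[
\theta_{ij}=\big(\Theta^{(k)}_{ij}\big)_{k},\qquad
s_{ij}=\big(n_kS^{(k)}_{ij}\big)_{k},\qquad
w_{ij}=\big(n_k[(\Theta^{(k)})^{-1}]_{ij}\big)_{k}.
\]
We call $\sT$ \emph{block diagonal} for a partition of the features if $\theta_{ij}=0$ whenever $i$ and $j$ lie in different sets.

\subsection{The general formulation}

A \emph{local} or \emph{global solution} is a local or global minimizer of
\begin{equation}\label{obj}
F(\sT)=\sum_{k=1}^Kn_k\big\{\tr(S^{(k)}\Theta^{(k)})-\log\det\Theta^{(k)}\big\}+\sum_{i,j}\rho_{ij}(\theta_{ij}).
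\end{equation}
Sums over $i,j$ run over ordered pairs. We assume only that $\rho_{ij}=\rho_{ji}$ maps $\mathbb R^K$ to $[0,\infty)$, that $\rho_{ij}(0)=0$, and that $t\mapsto\rho_{ij}(t\theta)$ is nondecreasing on $[0,\infty)$ for each $\theta$. The \emph{radial derivative} of the penalty is
\[
\dot\rho_{ij}(\theta)=\limsup_{t\uparrow1}\frac{\rho_{ij}(\theta)-\rho_{ij}(t\theta)}{1-t}\in[0,\infty].
\]
We call $\sT$ \emph{stationary} if
\begin{equation}\label{stat}
\dot\rho_{ij}(\theta_{ij})+s_{ij}^T\theta_{ij}\le w_{ij}^T\theta_{ij}\qquad\text{for all } i,j.
\end{equation}
This says only that shrinking a single $\theta_{ij}$ towards zero does not reduce $F$ to first order. Every local solution is stationary (Lemma~\ref{lem:stat} in Appendix 1).

\subsection{Two families of penalty functions}\label{pens}

The \emph{fused} and \emph{group} penalties of Danaher et al.\ (2014) are given for $i\ne j$ by
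\[
\rho_{ij}(\theta)=\lambda_1\|\theta\|_1+\lambda_2\sum_{k<k'}|\theta^{(k)}-\theta^{(k')}|
\quad\text{and}\quad
\rho_{ij}(\theta)=\lambda_1\|\theta\|_1+\lambda_2\|\theta\|_2 .
\]
The fusion term is also applied to the diagonal. Both penalties are convex and satisfy $\dot\rho_{ij}=\rho_{ij}$.

By a \emph{concave norm penalty} we mean one with $\rho_{ii}=0$ and $\rho_{ij}(\theta)=\phi(\|\theta\|)$ for $i\ne j$. Here $\|\cdot\|$ is a norm, with dual norm $\|\cdot\|_*$. The function $\phi$ is concave and continuous on $[0,\infty)$ and differentiable on $(0,\infty)$, with $\phi(0)=0$, and $t\phi'(t)$ increases strictly from $0$ to $\infty$. For $b>0$, define $t_b$ and $\tau(b)$ by
\[
t_b\,\phi'(t_b)=b,\qquad \tau(b)=\phi'(t_b)=b/t_b .
\]
The function $\tau$ is nonincreasing. The \emph{bridge} penalty $\phi(t)=\lambda t^q$, with $\lambda>0$ and $0<q<1$, has
\begin{equation}\label{taubridge}
\tau(b)=(q\lambda)^{1/q}\,b^{1-1/q}.
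\end{equation}
The hierarchical penalty (\ref{guo}) is the bridge penalty with $q=1/2$ and the $\ell_1$ norm.

\section{Faster computations without convexity}\label{screen}

For $i\ne j$, define
\[
c_{ij}=\inf\big\{\dot\rho_{ij}(\theta):\ \dot\rho_{ij}(\theta)+s_{ij}^T\theta<0\big\},\qquad
\bar c_{ij}=\inf\big\{\dot\rho_{ij}(\theta):\ \rho_{ij}(\theta)+s_{ij}^T\theta<0\big\},
\]
with $\inf\emptyset=\infty$. These numbers depend on the data only through $s_{ij}$. They measure the least cost of an edge that is large enough for its covariance term to outweigh its penalty. Our main results follow, and are proved in Appendix 1.

\begin{theorem}\label{main}
Let $C_1,\ldots,C_R$ be a partition of the features into sets of sizes $p_1,\ldots,p_R$, and consider the condition
\begin{equation}\label{cond}
c_{ij}\ge N(p_r+p_{r'})/2\qquad\text{for all } i\in C_r,\ j\in C_{r'},\ r\ne r'.
\end{equation}
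\begin{enumerate}
\item If (\ref{cond}) holds, then every stationary point of (\ref{obj}) is block diagonal. Moreover, the local solutions of (\ref{obj}) are exactly the block diagonal collections whose $r$th block is a local solution of the problem on $C_r$, for every $r$.
\item If (\ref{cond}) holds with $\bar c_{ij}$ in place of $c_{ij}$, then every global solution is block diagonal.
\item If every $\rho_{ij}$ is convex and (\ref{obj}) has a solution, then (\ref{cond}) is necessary and sufficient for the solution to be block diagonal.
\end{enumerate}
\end{theorem}

On block diagonal collections, $F$ is the sum of the objectives for the separate blocks. So in case (a) or (b), if a global solution exists, then all global solutions are obtained by solving the $R$ smaller problems globally.

For the fused and group penalties, homogeneity gives $c_{ij}=\infty$ if $-s_{ij}\in\partial\rho_{ij}(0)$, and $c_{ij}=0$ otherwise. The block sizes then drop out of (\ref{cond}). What remains is the subgradient condition that is written out in Theorems 1 and 2 of Danaher et al.\ (2014), and for the fused penalty with $K>2$ in Wang et al.\ (2026). For concave norm penalties we obtain explicit thresholds.

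\begin{theorem}\label{explicit}
For a concave norm penalty, a global solution exists, and (\ref{cond}) holds whenever
\begin{equation}\label{rule}
\|s_{ij}\|_*\le\tau\big(N(p_r+p_{r'})/2\big)\qquad\text{for all } i\in C_r,\ j\in C_{r'},\ r\ne r'.
\end{equation}
For a bridge penalty, every global solution is block diagonal even if the right side of (\ref{rule}) is multiplied by $1/q$.
\end{theorem}

Taking $q=1/2$ in (\ref{taubridge}) gives the rule (\ref{guorule}).

Because (\ref{cond}) involves the block sizes, the blocks are no longer the connected components of a fixed graph. They can be found as follows.
\begin{enumerate}
\item Compute the $c_{ij}$, and place each feature in a set of its own. For the penalty (\ref{guo}), $c_{ij}=\lambda^2/(4\|s_{ij}\|_\infty)$.
\item While two of the current sets, $A$ and $A'$, contain features $i\in A$ and $j\in A'$ with $c_{ij}<N(|A|+|A'|)/2$, merge them.
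\end{enumerate}
The output satisfies (\ref{cond}), and it refines every other partition that does. Indeed, if $A\subseteq C_r$ and $A'\subseteq C_{r'}$ with $r\neq r'$ in such a partition, then (\ref{cond}) prevents their merger. The output is therefore independent of the order of the mergers. Step (b) takes $O(p^2)$ operations if one stores the smallest $c_{ij}$ between each two current sets, since fewer than $2p$ sets are ever formed and each needs one update and one scan of its row.

The rule is informative when $p\gg n_k$. Suppose that the observations have mean zero and unit variances, and that the true covariance matrices share blocks of size at most $d$. Let $n_k=n$ and $\lambda=n\lambda_0$ in (\ref{guo}), and put $\eta=\min\{1,\lambda_0^2/(4Kd)\}$. A product of two independent standard normal variables has moment generating function $(1-t^2)^{-1/2}\le e^{t^2}$ for $|t|\le1/2$. By the Chernoff and union bounds, the true partition satisfies (\ref{guorule}) with probability at least $1-Kp^2e^{-n\eta^2/4}$. For fixed $K$ and $\lambda_0$, a sample size of order $d^2\log p$ thus reduces the nonconvex problem to subproblems with at most $d$ features.

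\section{Sharpness of the thresholds}\label{sharp}

For bridge penalties the threshold (\ref{rule}) tends to zero as the blocks grow, which does not happen in the convex theory. The next theorem, proved in Appendix 2, shows that this is unavoidable. For a partition into two sets $C_1$ and $C_2$, let
\[
s_{\max}=\max\big\{|n_kS^{(k)}_{ij}|:\ i\in C_1,\ j\in C_2,\ 1\le k\le K\big\}.
\]

\begin{theorem}\label{lower}
Let $K$ and $n_1,\ldots,n_K$ be arbitrary, and consider a concave norm penalty with the $\ell_1$ norm.
\begin{enumerate}
\item Suppose that $\phi'(t)\to\infty$ as $t\downarrow0$. For every $\epsilon\in(0,1)$ and $p_1=p_2=d\ge d_0(\epsilon)$, there are matrices $S^{(k)}$ of rank $5$ with
\[
s_{\max}\le(1+\epsilon)\,\tau\big((1-\epsilon)Nd\big)
\]
for which some local solution has an edge between $C_1$ and $C_2$.
\item Consider a bridge penalty. There is a constant $B=B(q)$ such that, for all $p_1,p_2\ge1$ with $p=p_1+p_2\ge p_0(q)$, there are matrices $S^{(k)}$ of rank at most $\sqrt{2p}+3$ with
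\[
s_{\max}\le B\,\tau(Np/2)
\]
for which every global solution has an edge between $C_1$ and $C_2$.
\item Consider a bridge penalty with $n_1=\cdots=n_K=n$ and $\lambda\le n/100$. There is a constant $B=B(q)$ such that, for $p_1=p_2=d\ge d_0(q)$, there are correlation matrices $S^{(k)}$ of rank $7$ with $s_{\max}\le B\,\tau(Nd)$ for which some local solution has an edge between $C_1$ and $C_2$.
\end{enumerate}
\end{theorem}

These matrices are empirical covariance matrices of actual data sets as soon as each $n_k$ exceeds the stated rank. For bridge penalties, part (a) shows that the threshold (\ref{rule}) cannot be multiplied by any constant greater than one. Part (b) shows that restricting attention to global solutions gains at most a constant factor, even when $C_2$ is a single feature. Part (c) shows that standardizing the features does not improve the order for local solutions.

\section{Relationship to previous proposals}\label{related}

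Exact covariance thresholding for one class is due to Witten et al.\ (2011) and Mazumder and Hastie (2012). After Danaher et al.\ (2014), necessary and sufficient conditions for $K>2$ were given by Yang et al.\ (2015) for sequential fusion and by Wang et al.\ (2026) for pairwise fusion. Zhu et al.\ (2014) give a necessary and sufficient partition rule to accompany their difference-of-convex algorithm for a truncated fused penalty. We claim no novelty for the convex case of Theorem~\ref{main}. Other extensions within convex optimization treat node-based penalties (Mohan et al., 2014), class-specific partitions (Tang et al., 2015) and other losses (Vu, 2018).

The closest result is Theorem 2 of Zhu and Barber (2015), on the log-shift penalty $\nu\log(1+\|\theta\|/\nu)$. They bound the spectral norms of the $\Theta^{(k)}$ and take $\nu$ large enough that the whole objective is convex on the constraint set. They then show that the usual condition $\|s_{ij}\|_*\le1$ gives a block diagonal minimizer. This approach cannot reach (\ref{guo}), whose concavity near zero is unbounded. Theorem~\ref{main} needs neither a constraint nor a convex objective, and it describes all local solutions. For the log-shift penalty one finds $c_{ij}\ge\nu(1-\|s_{ij}\|_*)$. Both of their assumptions can therefore be dropped at the price of the smaller threshold $1-N(p_r+p_{r'})/(2\nu)$. In regression, screening with nonconvex penalties has been studied by Lee and Breheny (2015) and Rakotomamonjy et al.\ (2019).

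Two ingredients of our proof are familiar from the convex case. One is the comparison of a matrix with its block diagonal part, as in Mohan et al.\ (2014) and Vu (2018). The other is the trace identity that bounds the graphical lasso penalty by the dimension (Banerjee et al., 2008). The new step is to apply the second to the groups of blocks that the first fails to separate, which removes the dependence on $p$. The examples in Appendix 2 use positive definite completions in the manner of Dempster (1972). Their cancelling rank-one terms were suggested by the stress matrices of rigidity theory (Connelly, 1982).

\section{Discussion}\label{disc}

Covariance thresholding does not require convexity. Convexity does make the threshold independent of the block sizes, and for bridge penalties we have determined how the threshold must depend on them.

For nonconvex penalties our condition is sharp in the worst case, but it is not necessary for each data set and may be conservative for a given one. For penalties that are eventually constant, such as SCAD, we have $c_{ij}=0$ unless $s_{ij}=0$, and the rule gives nothing useful. Two questions about global solutions remain open. We have not found their best constant, which lies between $1/q$ and $B(q)$. The example in Theorem~\ref{lower}(b) also has unequal variances, and we do not know whether the order can be improved for global solutions with standardized features.

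\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Banerjee, O., El Ghaoui, L. and d'Aspremont, A. (2008). Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. \emph{J. Mach. Learn. Res.} 9, 485--516.
\item Connelly, R. (1982). Rigidity and energy. \emph{Invent. Math.} 66, 11--33.
\item Danaher, P., Wang, P. and Witten, D. M. (2014). The joint graphical lasso for inverse covariance estimation across multiple classes. \emph{J. R. Statist. Soc.} B 76, 373--397. arXiv:1111.0324.
\item Dempster, A. P. (1972). Covariance selection. \emph{Biometrics} 28, 157--175.
\item Guo, J., Levina, E., Michailidis, G. and Zhu, J. (2011). Joint estimation of multiple graphical models. \emph{Biometrika} 98, 1--15.
\item Lee, S. and Breheny, P. (2015). Strong rules for nonconvex penalties and their implications for efficient algorithms in high-dimensional regression. \emph{J. Comput. Graph. Statist.} 24. arXiv:1403.2963.
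\item Mazumder, R. and Hastie, T. (2012). Exact covariance thresholding into connected components for large-scale graphical lasso. \emph{J. Mach. Learn. Res.} 13, 781--794.
\item Mohan, K., London, P., Fazel, M., Witten, D. and Lee, S.-I. (2014). Node-based learning of multiple Gaussian graphical models. \emph{J. Mach. Learn. Res.} 15, 445--488.
\item Rakotomamonjy, A., Gasso, G. and Salmon, J. (2019). Screening rules for Lasso with non-convex sparse regularizers. arXiv:1902.06125.
\item Tang, Q., Yang, C., Peng, J. and Xu, J. (2015). Exact hybrid covariance thresholding for joint graphical lasso. arXiv:1503.02128.
\item Vu, V. Q. (2018). Group invariance and computational sufficiency. arXiv:1807.05985.
\item Wang, H., Liu, Y. and Liu, Y.-J. (2026). A semismooth Newton-based proximal augmented Lagrangian method for joint estimation of multiple Gaussian graphical models with clustered structure. arXiv:2606.14041.
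\item Witten, D. M., Friedman, J. H. and Simon, N. (2011). New insights and faster computations for the graphical lasso. \emph{J. Comput. Graph. Statist.} 20, 892--900.
\item Yang, S., Lu, Z., Shen, X., Wonka, P. and Ye, J. (2015). Fused multiple graphical lasso. \emph{SIAM J. Optim.} 25, 916--943.
\item Zhu, Y. and Barber, R. F. (2015). The log-shift penalty for adaptive estimation of multiple Gaussian graphical models. \emph{Proc. AISTATS}. arXiv:1406.1812.
\item Zhu, Y., Shen, X. and Pan, W. (2014). Structural pursuit over multiple undirected graphs. \emph{J. Am. Statist. Ass.} 109, 1683--1696.
\end{list}}

\section*{Appendix 1: Proofs of Theorems \ref{main} and \ref{explicit}}

\subsection*{Preliminaries}

\begin{lemma}\label{lem:stat}
Every local solution is stationary.
\end{lemma}
\begin{proof}
Multiply $\theta_{ij}=\theta_{ji}$ by $t<1$. As $t\uparrow1$, the change in $F$ is
\[
(1-t)(w_{ij}-s_{ij})^T\theta_{ij}-\{\rho_{ij}(\theta_{ij})-\rho_{ij}(t\theta_{ij})\}+o(1-t)
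\]
if $i=j$, and twice this if $i\neq j$. The change is nonnegative for $t$ near $1$. Dividing by $1-t$ gives (\ref{stat}).
\end{proof}

\begin{lemma}\label{lem:pinch}
Let $\Theta$ be positive definite, and let $\Theta_0$ be its block diagonal part for some partition. If $\Theta\ne\Theta_0$, then $\tr(\Theta^{-1}\Theta_0)>p$ and $\det\Theta_0>\det\Theta$.
\end{lemma}
\begin{proof}
The eigenvalues of $\Theta_0^{-1/2}\Theta\Theta_0^{-1/2}$ are positive and not all equal to $1$. They sum to $p$, because $\Theta_0^{-1}$ is block diagonal. Hence their reciprocals sum to more than $p$, and their product is less than $1$.
\end{proof}

We will use Lemma~\ref{lem:pinch} together with the identity
\begin{equation}\label{diff}
F(\sT)-F(\{\Theta_0\})=\sum_kn_k\log\frac{\det\Theta_0^{(k)}}{\det\Theta^{(k)}}
+\sum_{i\not\sim j}\big\{\rho_{ij}(\theta_{ij})+s_{ij}^T\theta_{ij}\big\},
\end{equation}
where $i\not\sim j$ means that $i$ and $j$ lie in different sets of the partition.

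\begin{lemma}\label{lem:exist}
For a concave norm penalty, the sublevel sets of $F$ are compact.
\end{lemma}
\begin{proof}
Put $x=\sum_k\tr\Theta^{(k)}$, $A=\sum_kn_k\tr(S^{(k)}\Theta^{(k)})\ge0$ and $U=\max_{i\ne j}\|\theta_{ij}\|$. Since the $S^{(k)}$ have positive diagonals, there is a constant $c>0$, independent of $\sT$, with $\max(A,U)\ge cx$. Thus
\[
F(\sT)\ge\min\{cx,\phi(cx)\}-Np\log x .
\]
The right side tends to infinity with $x$, because $t\phi'(t)\to\infty$ implies $\phi(t)/\log t\to\infty$. So sublevel sets are bounded. Finally, $F$ is continuous, and on bounded sets it tends to infinity as any $\Theta^{(k)}$ approaches a singular matrix.
\end{proof}

\subsection*{Proof of Theorem \ref{main}}

We prove the first claim of (a) together with (b). Let $\sT$ be a stationary point in case (a) and a global solution in case (b). In both cases (\ref{stat}) holds. Call a pair $i\in C_r$, $j\in C_{r'}$ with $r\ne r'$ \emph{heavy} if $\dot\rho_{ij}(\theta_{ij})+s_{ij}^T\theta_{ij}<0$ in case (a), or if $\rho_{ij}(\theta_{ij})+s_{ij}^T\theta_{ij}<0$ in case (b). By hypothesis, every heavy pair satisfies
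\begin{equation}\label{heavy}
\dot\rho_{ij}(\theta_{ij})\ge N(p_r+p_{r'})/2 .
\end{equation}
Form a graph on $\{1,\ldots,R\}$ by joining $r$ and $r'$ when there is a heavy pair between $C_r$ and $C_{r'}$. Merging the sets $C_r$ within each connected component gives a coarser partition $\mathcal D$.

\medskip\noindent\emph{Step 1: $\sT$ is block diagonal for $\mathcal D$.}
Let $\{\Theta_0\}$ and $\not\sim$ refer to $\mathcal D$. No pair with $i\not\sim j$ is heavy. In case (a), summing (\ref{stat}) over these pairs gives
\[
0\le\sum_{i\not\sim j}w_{ij}^T\theta_{ij}=\sum_kn_k\Big[p-\tr\big\{(\Theta^{(k)})^{-1}\Theta_0^{(k)}\big\}\Big],
\]
so $\sT=\{\Theta_0\}$ by Lemma~\ref{lem:pinch}. In case (b), the left side of (\ref{diff}) is nonpositive and its last sum is nonnegative, so Lemma~\ref{lem:pinch} gives the same conclusion.

\medskip\noindent\emph{Step 2: $\mathcal D$ is the original partition.}
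Let $D\in\mathcal D$. By Step 1, $\sum_{i,j\in D}w_{ij}^T\theta_{ij}=N|D|$. Summing (\ref{stat}) over $i,j\in D$ gives
\begin{equation}\label{budget}
\sum_{i,j\in D}\dot\rho_{ij}(\theta_{ij})\le N|D|-\sum_kn_k\tr\big(S^{(k)}_{DD}\Theta^{(k)}_{DD}\big)<N|D|,
\end{equation}
since $S^{(k)}_{DD}$ is positive semidefinite and nonzero. Suppose that $D$ contains at least two of the sets $C_r$. Take a spanning tree $T$ of its component, and one heavy pair for each edge of $T$. Each such pair appears twice on the left of (\ref{budget}), and all terms there are nonnegative. By (\ref{heavy}), the left side is at least $N\sum_{\{r,r'\}\in T}(p_r+p_{r'})$. This is at least $N|D|$, because every vertex of $T$ lies on an edge. The contradiction shows that $\sT$ is block diagonal for $C_1,\ldots,C_R$.

\medskip\noindent\emph{The second claim of (a).}
A local solution is block diagonal by the above, so each of its blocks is a local solution of its own problem. For the converse, we first show that if $c_{ij}>0$, then
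\begin{equation}\label{small}
\rho_{ij}(\theta)+s_{ij}^T\theta\ge0\qquad\text{whenever } |s_{ij}^T\theta|\le c_{ij}.
\end{equation}
For such $\theta$ and $0<t\le1$ we have $\dot\rho_{ij}(t\theta)\ge-ts_{ij}^T\theta$, since otherwise $c_{ij}\le\dot\rho_{ij}(t\theta)<|s_{ij}^T\theta|$. The nondecreasing function $t\mapsto\rho_{ij}(t\theta)$ has derivative $\dot\rho_{ij}(t\theta)/t$ almost everywhere. Its increase over $[0,1]$ is at least the integral of this derivative, which proves (\ref{small}).

Now let $\{\hat\Theta\}$ be assembled from local solutions on the sets $C_r$. If $\sT$ is close enough to $\{\hat\Theta\}$, then (\ref{diff}), (\ref{small}) and Lemma~\ref{lem:pinch} give $F(\sT)\ge F(\{\Theta_0\})\ge F(\{\hat\Theta\})$.

\medskip\noindent\emph{Part (c).}
Sufficiency follows from (a). Suppose that the solution is block diagonal, and let $i$ and $j$ lie in different blocks, so that $\theta_{ij}=w_{ij}=0$. Replacing $\theta_{ij}=\theta_{ji}$ by $t\theta$ changes $F$ by $2\{ts_{ij}^T\theta+\rho_{ij}(t\theta)\}+o(t)$ as $t\downarrow0$. Convexity gives $\rho_{ij}(t\theta)\le t\rho_{ij}(\theta)$ for $0\le t\le1$. It follows that $\rho_{ij}(\theta)+s_{ij}^T\theta\ge0$ for all $\theta$, and also that $\dot\rho_{ij}\ge\rho_{ij}$. Hence $c_{ij}=\infty$. \qed

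\subsection*{Proof of Theorem \ref{explicit}}

Existence follows from Lemma~\ref{lem:exist}. Let $b=N(p_r+p_{r'})/2$ and $t=\|\theta\|>0$, so that $\dot\rho_{ij}(\theta)=t\phi'(t)$. If $\dot\rho_{ij}(\theta)+s_{ij}^T\theta<0$, then $\phi'(t)<\|s_{ij}\|_*\le\phi'(t_b)$. Hence $t>t_b$ and $\dot\rho_{ij}(\theta)>b$, which shows that $c_{ij}\ge b$.

For a bridge penalty, $\rho_{ij}=\dot\rho_{ij}/q$. So $\rho_{ij}(\theta)+s_{ij}^T\theta<0$ implies $\phi'(t)<q\|s_{ij}\|_*$, and the same argument gives $\bar c_{ij}\ge b$ when $\|s_{ij}\|_*\le\tau(b)/q$. Theorem~\ref{main}(b) now applies. \qed

\section*{Appendix 2: Proof of Theorem \ref{lower}}

\subsection*{Preliminaries}

We first reduce to one class. Given a matrix $S$, take $S^{(k)}=(N/n_k)S$, so that $n_kS^{(k)}_{ij}=NS_{ij}$. Write $\Theta^{(k)}=(n_k/N)\Psi^{(k)}$, and let
\[
f(\Psi)=\tr(S\Psi)-\log\det\Psi+\frac1N\sum_{i\ne j}\phi(|\psi_{ij}|).
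\]
By Lemma~\ref{lem:exist}, $f$ has compact sublevel sets.

\begin{lemma}\label{lem:one}
If $\Psi$ is a local minimizer of $f$, then $\Psi^{(1)}=\cdots=\Psi^{(K)}=\Psi$ gives a local solution of (\ref{obj}). In every global solution, each $\Psi^{(k)}$ is a global minimizer of $f$.
\end{lemma}
\begin{proof}
By concavity, $\phi(\|\theta_{ij}\|_1)\ge\sum_k(n_k/N)\phi(|\psi^{(k)}_{ij}|)$. Hence, up to an additive constant, $F\ge\sum_kn_kf(\Psi^{(k)})$, with equality when the $\Psi^{(k)}$ coincide. Both claims follow.
\end{proof}

For a bridge penalty, the last term of $f$ is $\mu\sum_{i\neq j}|\psi_{ij}|^q$ with $\mu=\lambda/N$. For any $c>0$, the substitution
\begin{equation}\label{scale}
(S,\Psi,\mu)\mapsto(cS,\ \Psi/c,\ c^q\mu)
\end{equation}
then changes $f$ only by a constant.

\begin{lemma}\label{lem:restrict}
Suppose that $\phi'(t)\to\infty$ as $t\downarrow0$, and let $\mathcal Z$ be a set of pairs of distinct features. A local minimizer of $f$ among the matrices that vanish on $\mathcal Z$ is a local minimizer of $f$.
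\end{lemma}
\begin{proof}
Let $\Psi$ be close to the minimizer, and obtain $\Psi'$ by setting its elements in $\mathcal Z$ to zero. The likelihood term is locally Lipschitz, so for some constant $C$,
\[
f(\Psi)-f(\Psi')\ge\sum_{\{i,j\}\in\mathcal Z}\big\{2\phi(|\psi_{ij}|)/N-C|\psi_{ij}|\big\}.
\]
This is nonnegative near the minimizer, since $\phi(t)/t\ge\phi'(t)\to\infty$.
\end{proof}

Parts (a) and (c) use the following construction. Let $x,y,x',y'$ have variance $L\ge1$ and let $\zeta$ have variance $1$, all five being independent. Define
\[
z_1=\cdots=z_m=x-y,\quad v=\zeta-x-y,\qquad z'_1=\cdots=z'_m=x'-y',\quad v'=\zeta-x'-y'.
\]
Let $C_1=\{x,y,v,z_1,\ldots,z_m\}$, let $C_2$ consist of the primed variables, and let $\Gamma$ be the covariance matrix of these $2m+6$ variables. It has rank $5$, and its only nonzero element between $C_1$ and $C_2$ is $\Gamma_{vv'}=1$. Let $\mathcal Z$ consist of the pairs $\{x,y\}$ and $\{x',y'\}$, together with $\{z_\ell,z_{\ell'}\}$ and $\{z'_\ell,z'_{\ell'}\}$ for $\ell\ne\ell'$. Put $g(\Omega)=\tr(\Gamma\Omega)-\log\det\Omega$.

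\begin{lemma}\label{lem:gadget}
(i) For each $\kappa>0$ there is a positive definite $\Omega_\kappa$ that vanishes on $\mathcal Z$, has $(v,v')$ element $-\kappa m$, and satisfies $g(\Omega_\kappa)\le-2m\log\kappa+6\log L+10$.

(ii) Let $0<h<L$, put $r_z=2Lh/(L+h)$ and $r_v=1-2Lh/(L-h)$, and suppose that $r_v>0$. Every positive definite $\Omega$ that vanishes on $\mathcal Z$ satisfies
\[
g(\Omega)\ge2m+6+2\log\big\{(L^2-h^2)\,r_v\,r_z^m\big\}+2\omega_{vv'} .
\]
\end{lemma}
\begin{proof}
(i) Write $e_x,e_y,\ldots$ for the coordinate vectors. The null space of $\Gamma$ contains $\beta_\ell=e_{z_\ell}-e_x+e_y$, their primed versions $\beta'_\ell$, and $\gamma=e_v+e_x+e_y-e_{v'}-e_{x'}-e_{y'}$. Let $E$ be the coordinate projection onto $x,y,v,x',y',v'$, and set
\[
\Omega_\kappa=\kappa\sum_{\ell=1}^m\big(\beta_\ell\beta_\ell^T+\beta'_\ell\beta_\ell'^{\,T}\big)+\kappa m\,\gamma\gamma^T+E/L .
\]
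The $(x,y)$ and $(x',y')$ elements equal $-\kappa m+\kappa m=0$. The submatrix for the $z_\ell$ and $z_\ell'$ is $\kappa I$, and its Schur complement is the restriction of $\kappa m\gamma\gamma^T+E/L$ to the other six coordinates. So $\Omega_\kappa$ is positive definite with determinant at least $\kappa^{2m}L^{-6}$. Also $\tr(\Gamma\Omega_\kappa)=(8L+2)/L\le10$.

(ii) Give $C_1$ a new distribution, in which $x$ and $y$ have variance $L$ and covariance $-h$, and
\[
z_\ell=\frac{L}{L+h}(x-y)+\varepsilon_\ell,\qquad v=-\frac{L}{L-h}(x+y)+\varepsilon_0 .
\]
The errors are independent of each other and of $(x,y)$, with variances $r_z$ for $\varepsilon_\ell$ and $r_v$ for $\varepsilon_0$. Let $C_2$ be an independent copy, and let $W$ be the resulting covariance matrix. Then $\det W=\{(L^2-h^2)r_vr_z^m\}^2$. Direct calculation shows that $W$ agrees with $\Gamma$ except on $\mathcal Z$ and at $\{v,v'\}$. Hence $\tr(\Gamma\Omega)=\tr(W\Omega)+2\omega_{vv'}$. Finally, $\tr(W\Omega)-\log\det\Omega$ is minimized at $\Omega=W^{-1}$, where it equals $2m+6+\log\det W$.
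\end{proof}

\subsection*{Proof of Theorem \ref{lower}(a)}

Take $L=m=d-3\ge2$, and choose $h$ so that $r_v=1/m$. Then $h<1/2$ and
\[
r_z=(1-1/m)\frac{m-h}{m+h}\ge(1-1/m)^2,
\]
so $r_z^m\ge1/16$ and $(L^2-h^2)r_v\ge1$. By Lemma~\ref{lem:gadget}(ii), $g(\Omega)\ge6-2\log16>0$ whenever $\Omega$ vanishes on $\mathcal Z$ and $\omega_{vv'}=-m$.

Put $\kappa=\sqrt{1+\epsilon}$, $b=Nd/\kappa$ and $\sigma=\kappa m/t_b$. Let $\Lambda$ be diagonal, with elements $\sigma^{-1/2}$ at $v$ and $v'$ and $\delta>0$ elsewhere. Set $S=\Lambda^{-1}\Gamma\Lambda^{-1}$. Since $b\ge(1-\epsilon)Nd$,
\[
s_{\max}=N\sigma=\kappa^2(m/d)\,\tau(b)\le(1+\epsilon)\,\tau\big((1-\epsilon)Nd\big).
\]
Write $\Psi=\Lambda\Omega\Lambda$, and drop the constant $-2\log\det\Lambda$ from $f$. Consider the matrices that vanish on $\mathcal Z$ and satisfy $\omega_{vv'}\le-m$. The function $f$ attains its minimum over this set, and it is at least $2\phi(t_b/\kappa)/N$ wherever $\omega_{vv'}=-m$.

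At $\Omega_\kappa$ we have $|\psi_{vv'}|=t_b$, and all other off-diagonal elements of $\Psi$ tend to zero with $\delta$. So for small enough $\delta$,
\[
f(\Lambda\Omega_\kappa\Lambda)\le-2m\log\kappa+6\log m+11+2\phi(t_b)/N .
\]
Since $t\phi'(t)\le b$ for $t\le t_b$, we have $\phi(t_b)-\phi(t_b/\kappa)\le b\log\kappa$. Therefore
\[
f(\Lambda\Omega_\kappa\Lambda)-2\phi(t_b/\kappa)/N\le-2(m-d/\kappa)\log\kappa+6\log m+11,
\]
which is negative for $d\ge d_0(\epsilon)$. The minimum is thus attained at a matrix with $\omega_{vv'}<-m$. That matrix is a local minimizer among those that vanish on $\mathcal Z$, and it joins $v$ to $v'$. Lemmas~\ref{lem:restrict} and~\ref{lem:one} complete the proof. \qed

\subsection*{Proof of Theorem \ref{lower}(b)}

By (\ref{scale}) we may construct the example for $\mu=1$ and then multiply $S$ by $(\lambda/N)^{1/q}$. Let $a\ge6$ and $m=a(a-1)/2$, and define $\delta$ and $M$ by $\delta^q=u=1/5$ and $M^q=\sqrt m/10$. Let $x_1,\ldots,x_a$ have variance $L$ and let $\zeta$ have variance $Qm$, all independent, where $L$ and $Q\ge1$ are chosen below. For each pair $\ell=\{i,j\}$ with $1\le i<j\le a$, let $z_\ell=\delta(x_i-x_j)$. Put
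\[
v=\Big(\zeta-\sum_ix_i\Big)\Big/M,\qquad v'=\zeta/M .
\]
For now, let $C_1$ consist of $v$, the $x_i$ and the $z_\ell$, let $C_2=\{v'\}$, and let $S$ be their covariance matrix. Its only nonzero element between the two sets is
\begin{equation}\label{cross}
S_{vv'}=Qm/M^2=100^{1/q}\,Q\,m^{1-1/q}.
\end{equation}
Write $e_i$ for the coordinate vector of $x_i$, and define
\[
\beta_\ell=e_{z_\ell}-\delta(e_i-e_j),\qquad \beta_0=\sum_ie_i+Me_v,\qquad \gamma=\beta_0-Me_{v'} .
\]
The $\beta_\ell$ and $\gamma$ lie in the null space of $S$. Finally, let
\[
G(A)=\min_{t>0}\,(At^q-\log t)=\{1+\log(qA)\}/q,\qquad \Delta=G(0.86)-G(0.84)>0 .
\]

\noindent\emph{Step 1: a good matrix that is not block diagonal.}
Let $t_*$ attain $G(0.84)$, and put
\[
\Psi_*=t_*\sum_\ell\beta_\ell\beta_\ell^T+t_*\delta^2\gamma\gamma^T+\frac1L\sum_ie_ie_i^T+\frac{e_{v'}e_{v'}^T}{S_{v'v'}} .
\]
The $(x_i,x_j)$ elements cancel for $i\neq j$. Since $a\le2\sqrt m$, the penalty is
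\[
t_*^q\big(4mu+4au^2M^q+2u^2M^{2q}\big)\le0.84\,m\,t_*^q .
\]
The matrix with columns $\beta_\ell,\gamma,e_i,e_{v'}$ has determinant $\pm M$, and $\tr(S\Psi_*)=a+1$. Writing $c_0=1+\log S_{v'v'}-2\log M$, we obtain
\begin{equation}\label{up}
f(\Psi_*)\le c_0+mG(0.84)+a(1+\log L)-\log(t_*\delta^2).
\end{equation}

\noindent\emph{Step 2: a lower bound for the penalty on $C_1$.}
Write a positive definite matrix on $C_1$ as $\Psi_1=V\Omega V^T$, where $V$ has columns $\beta_\ell,\beta_0,e_i$, and index $\Omega$ correspondingly by $\ell$, $0$ and $i$. Then $|\det V|=M$ and
\begin{equation}\label{trace}
\tr(S_{C_1C_1}\Psi_1)=Qm\,\omega_{00}+L\sum_i\omega_{ii}.
\end{equation}
Let $\Omega^\circ$ be $\Omega$ with the rows and columns $i=1,\ldots,a$ set to zero, and let $\Psi^\circ=V\Omega^\circ V^T$. For $i\in\ell$, let $b_{i\ell}=\pm\delta$ be the $x_i$ coordinate of $\beta_\ell$. Then
\begin{align*}
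\psi^\circ_{z_\ell z_{\ell'}}&=\omega_{\ell\ell'},\qquad
\psi^\circ_{x_iz_\ell}=\sum_{\ell'\ni i}b_{i\ell'}\omega_{\ell'\ell}+\omega_{0\ell},\\
\psi^\circ_{x_ix_j}&=\sum_{\ell\ni i,\ \ell'\ni j}b_{i\ell}b_{j\ell'}\omega_{\ell\ell'}
+\sum_{\ell\ni i}b_{i\ell}\omega_{0\ell}+\sum_{\ell\ni j}b_{j\ell}\omega_{0\ell}+\omega_{00}.
\end{align*}
Put $X=\sum_\ell\omega_{\ell\ell}^q$, $Y=\sum_{\ell\ne\ell'}|\omega_{\ell\ell'}|^q$ and $Z=\sum_\ell|\omega_{0\ell}|^q$, where $\ell$ and $\ell'$ range over pairs only. We apply the inequality $|y_0+\sum_{r\ge1} y_r|^q\ge|y_0|^q-\sum_{r\ge1}|y_r|^q$ to each element. In $\psi^\circ_{x_iz_\ell}$ we take $y_0=b_{i\ell}\omega_{\ell\ell}$ if $i\in\ell$, and $y_0=\omega_{0\ell}$ otherwise. In $\psi^\circ_{x_ix_j}$ we take the term with $\ell=\ell'=\{i,j\}$. This gives
\begin{align*}
\sum_{i,\ell}|\psi^\circ_{x_iz_\ell}|^q&\ge2uX-2uY+(a-4)Z,\\
\sum_{i\ne j}|\psi^\circ_{x_ix_j}|^q&\ge2u^2X-4u^2Y-4u(a-1)Z-2m\,\omega_{00}^q .
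\end{align*}
The penalty of $\Psi^\circ$ is at least $Y$ plus twice the first sum plus the second. Since $u=1/5$ and $a\ge6$, it is at least
\[
0.88X+0.04Y+1.2(a-6)Z-2m\,\omega_{00}^q\ \ge\ 0.88X-2m\,\omega_{00}^q .
\]
Each element of $\Psi_1-\Psi^\circ$ is a linear combination of elements $\omega_{i\alpha}$, with $1\le i\le a$ and $\alpha$ arbitrary, whose coefficients depend only on $a$ and $q$. For every $\eta>0$,
\[
|\omega_{i\alpha}|^q\le(\omega_{ii}\omega_{\alpha\alpha})^{q/2}\le\eta\,\omega_{\alpha\alpha}^q+\omega_{ii}^q/\eta .
\]
Taking $\eta$ small, we find a constant $C=C(a,q)$, independent of $L$ and $Q$, such that the penalty of $\Psi_1$ is at least
\begin{equation}\label{penlow}
0.86X-3m\,\omega_{00}^q-C\sum_i\omega_{ii}^q .
\end{equation}

\noindent\emph{Step 3: comparison.}
The block $C_2$ contributes at least $1+\log S_{v'v'}$ to $f$. By (\ref{trace}), (\ref{penlow}) and Hadamard's inequality for $\Omega$, every block diagonal $\Psi$ satisfies
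\[
f(\Psi)\ge c_0+mG(0.86)+\inf_{t>0}(Qmt-3mt^q-\log t)+a\inf_{t>0}(Lt-Ct^q-\log t).
\]
Choose $Q=Q(q)\ge1$ so that $Qt/2-3t^q\ge-\Delta/2$ for all $t>0$. Choose $L$ so that $Lt/2-Ct^q\ge-1$ for all $t>0$. The two infima are then at least $-m\Delta/2$ and $\log(L/2)$, respectively. Comparing with (\ref{up}),
\[
f(\Psi)-f(\Psi_*)\ge m\Delta/2-a(1+\log2)+\log(t_*\delta^2).
\]
This is positive once $a$ exceeds a constant depending on $q$. Hence no global minimizer of $f$ is block diagonal.

\medskip\noindent\emph{Step 4: general block sizes.}
Assume that $p_1\ge p_2$, and take the largest $a$ with $m+a+1\le p_1$. Then $a\le\sqrt{2p}$, and $m\ge p/4$ for large $p$. Fill up $C_1$ with copies of one new independent variable, and $C_2$ with copies of another, so that the rank is at most $a+3$. By (\ref{diff}) and Lemma~\ref{lem:pinch}, a global minimizer has no edges between the new features and the old ones. Its restriction to the old features is therefore a global minimizer of the problem above, and has an edge between $C_1$ and $C_2$.

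After rescaling, (\ref{cross}) gives $s_{\max}=Q(100\lambda)^{1/q}(Nm)^{1-1/q}$, which is at most $B(q)\,\tau(Np/2)$ by (\ref{taubridge}). Lemma~\ref{lem:one} completes the proof. \qed

\subsection*{Proof of Theorem \ref{lower}(c)}

By (\ref{scale}) with $c=K$, we may work with $S=S^{(1)}=\cdots=S^{(K)}$ and $\mu=K^q\lambda/N\le1/100$. Use the construction of Lemma~\ref{lem:gadget} with $m=d-4$, $L=1$, $\kappa=1$ and $h=1/4$, so that $r_z=2/5$ and $r_v=1/3$. Add new independent variables $\chi$ to $C_1$ and $\chi'$ to $C_2$, each of variance $1$. Extending $\Gamma$, $W$ and $\Omega_1$ by a $2\times2$ identity block adds $2$ to both bounds in the lemma. Thus $g(\Omega_1)\le12$, whereas every block diagonal $\Omega$ that vanishes on $\mathcal Z$ has
\[
g(\Omega)\ge2m(1+\log0.4)+8+2\log(5/16)\ge0.16\,m .
\]
Let $\sigma=12m(5600\mu/m)^{1/q}$, which is at most $1$ for $d\ge d_0(q)$, and put $\alpha=(1-3\sigma/4)^{1/2}\ge1/2$. Take as the features of $C_1$
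\[
x,\qquad y,\qquad z_\ell/\sqrt2\quad(1\le\ell\le m),\qquad \alpha\chi+\sqrt\sigma\,v/2,\qquad\alpha\chi-\sqrt\sigma\,v/2,
\]
and likewise for $C_2$. Their covariance matrix $S$ is a correlation matrix of rank $7$, and
\[
s_{\max}=n\sigma/4=3(5600\lambda)^{1/q}(Nm)^{1-1/q}\le B(q)\,\tau(Nd).
\]

Let $H$ be the matrix that expresses the old variables in terms of these features, and write $\Psi=H^T\Omega H$. Up to a constant, $f(\Psi)$ is $g(\Omega)$ plus the penalty of $\Psi$. The matrix $\Psi$ is block diagonal exactly when $\Omega$ is, and vanishes on $\mathcal Z$ exactly when $\Omega$ does.

Consider $H^T\Omega_1H$. It has $8m$ nonzero off-diagonal elements involving some $z_\ell$ or $z'_\ell$, each of magnitude $\sqrt2$. On the other eight coordinates, each column of $H$ has at most two nonzero elements, of magnitude at most $\sigma^{-1/2}$, and the elements of $\Omega_1$ have magnitude at most $3m$. So each of the remaining $56$ off-diagonal elements has magnitude at most $12m/\sigma$. The penalty is therefore at most
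\[
8\sqrt2\,\mu m+56\mu(12m/\sigma)^q\le0.13\,m .
\]
Since $12+0.13m<0.16m$ for large $m$, a minimizer of $f$ among the matrices that vanish on $\mathcal Z$ is not block diagonal. By Lemmas~\ref{lem:restrict} and~\ref{lem:one}, it gives a local solution with an edge between $C_1$ and $C_2$. \qed

\end{document}
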